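# A Short Convergence Proof for Two Hybrid Proximal Methods under Pseudomonotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short, self-contained proof of the convergence theorem of Mordukhovich, Panicucci, Pappalardo, and Passacantando for their hybrid proximal method, which seeks a common solution of an equilibrium problem and a variational inequality in $\mathbb{R}^n$. We keep their assumptions: a common solution exists, the data are pseudomonotone, the bifunction is upper semicontinuous in its first variable, the mapping is Lipschitz continuous, the subproblems are solvable, the errors are summable, and the proximal parameters and stepsizes are suitably bounded. The proof sums a single recursion for the unsquared distance to a solution. It replaces the original bounds on the averaging parameters by the divergence of one series, a condition that cannot be weakened. The argument also covers the companion method for two equilibrium problems.

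**Keywords:** equilibrium problems, variational inequalities, proximal point methods, extragradient methods, pseudomonotonicity, quasi-Fejér sequences.

## 1 Introduction

The proximal point method (PPM) goes back to [13, 16], and its use for equilibrium problems (EPs) without monotonicity is studied in, e.g., [11]. For variational inequality problems (VIPs), an explicit alternative is the extragradient method of [12]; see also [7, 10]. The two techniques were combined in [4] for vector optimization. Mordukhovich, Panicucci, Pappalardo, and Passacantando [14] then obtained globally convergent hybrid algorithms for an EP coupled with a VIP and for a pair of EPs. Their proofs, which are the only published ones known to us, rely on a convergence lemma from [8] and on two applications of Schu's lemma on uniformly convex spaces [17]. The closest general theories concern quasi-Fejér sequences [5], inexact compositions of averaged operators [6], and products of strongly quasi-nonexpansive operators [3].

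In this note we prove the main result [14, Theorem 2.1], and then [14, Theorem 3.1], without using any of these tools. We record by how much each of the two exact steps reduces the *unsquared* distance to a common solution. These two gains pass through the averaging and the errors by the triangle inequality alone. One summation then yields boundedness of the iterates, a subsequence tending to a common solution, and convergence of the whole sequence.

The ingredients are classical. The one-step estimates (9) and (11) below appear in [14]. The second is Korpelevich's inequality [12], see [7, Lemma 12.1.10], and our derivation of it is close to that of [15, Lemma 3.1]. The principle that a small gain in distance forces a small displacement comes from the strongly nonexpansive mappings of [2]; see also [1]. The passage from a subsequence to the whole sequence is the usual quasi-Fejér argument [5], and divergent-series conditions on averaging parameters are familiar from [9]. Our contribution is to organize the proof around the recursion (12). The references serve only for attribution and comparison.

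The problems are as follows. Let $C\subset\mathbb{R}^n$ be nonempty, closed, and convex, let $f\colon C\times C\to\mathbb{R}$ vanish on the diagonal, and let $F\colon\mathbb{R}^n\to\mathbb{R}^n$. We write $\mathcal S(\mathrm{EP})$ for the set of $\bar x\in C$ satisfying

$$f(\bar x,y)\ge0\quad\text{for all }y\in C,\tag{EP}$$

and $\mathcal S(\mathrm{VIP})$ for the set of $\bar x\in C$ satisfying

$$\langle F(\bar x),y-\bar x\rangle\ge0\quad\text{for all }y\in C.\tag{VIP}$$

*Pseudomonotonicity* of $f$ and of $F$ means, respectively, that for all $x,y\in C$

$$f(x,y)\ge0\implies f(y,x)\le0,\tag{1}$$

$$\langle F(x),y-x\rangle\ge0\implies\langle F(y),y-x\rangle\ge0.\tag{2}$$

We shall use the identity

$$2\langle a-b,b-c\rangle=\|a-c\|^2-\|a-b\|^2-\|b-c\|^2\tag{3}$$

and the optimality condition for the Euclidean projection $P_C$ onto $C$:

$$\langle a-P_C(a),P_C(a)-y\rangle\ge0\quad\text{for all }a\in\mathbb{R}^n,\ y\in C.\tag{4}$$

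Section 2 contains the proof for an EP and a VIP, a comparison with earlier arguments, and two examples. Section 3 treats two EPs.

## 2 Convergence of the Hybrid PPM for an EP and a VIP

The following is Algorithm 1 of [14], with a wider range of the averaging parameters $\beta_k$ and $\delta_k$.

**Algorithm 1**

1. **(Initialization).** Choose $x_0\in C$, a bounded sequence of numbers $\alpha_k>0$, stepsizes $\gamma_k>0$, summable tolerances $\varepsilon_k\ge0$, and $\beta_k,\delta_k\in[0,1]$ with
$$\sum_{k=0}^\infty\lambda_k=\infty,\quad\text{where }\lambda_k:=(1-\beta_k)(1-\delta_k).\tag{5}$$
Start with $k=0$.

2. **(Termination).** Stop when $x_k$ solves both (EP) and (VIP).

3. **(Proximal Step).** Let $\bar y_k\in C$ be any solution of the auxiliary problem
$$f(\bar y_k,y)+\alpha_k\langle x_k-\bar y_k,\bar y_k-y\rangle\ge0\quad\text{for all }y\in C.\tag{6}$$
Take $y_k\in C$ within distance $\varepsilon_k$ of $\bar y_k$, and put $z_k:=\beta_kx_k+(1-\beta_k)y_k$.

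4. **(Extragradient Step).** Put $\bar v_k:=P_C(z_k-\gamma_kF(z_k))$ and $v_k:=P_C(z_k-\gamma_kF(\bar v_k))$.

5. **(Update).** Put $x_{k+1}:=\delta_kx_k+(1-\delta_k)v_k$, increase $k$ by one, and return to Step 2.

All these points lie in $C$. If the algorithm stops, we extend $\{x_k\}$ by repeating its last term. In [14] the parameters $\beta_k$ and $\delta_k$ stay in compact subintervals of $(0,1)$, so that $\inf_k\lambda_k>0$ and (5) holds. Thus the next theorem contains [14, Theorem 2.1].

**Theorem 2.1. (convergence to a common solution of an EP and a VIP).** *Let $f$ be pseudomonotone on $C\times C$, with $f(\cdot,y)$ upper semicontinuous on $C$ for every $y\in C$. Let $F$ be pseudomonotone and $L$-Lipschitz on $C$, where $L>0$, and let $0<\gamma'\le\gamma_k\le\gamma''<1/L$ for all $k$. If $\mathcal S:=\mathcal S(\mathrm{EP})\cap\mathcal S(\mathrm{VIP})$ is nonempty and (6) is solvable at every iteration, then the iterates $x_k$ of Algorithm 1 converge to a point of $\mathcal S$.*

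**Proof.** We may suppose that the algorithm does not stop. By (4), for all $y\in C$ we have

$$\gamma_k\langle F(z_k),y-\bar v_k\rangle+\langle z_k-\bar v_k,\bar v_k-y\rangle\ge0,\tag{7}$$

$$\gamma_k\langle F(\bar v_k),y-v_k\rangle+\langle z_k-v_k,v_k-y\rangle\ge0.\tag{8}$$

Fix any $\bar x\in\mathcal S$, write $d(x):=\|x-\bar x\|$, and define the *gains*

$$a_k:=d(x_k)-d(\bar y_k),\qquad b_k:=d(z_k)-d(v_k).$$

We first check that the gains are nonnegative. Since $f(\bar y_k,\bar x)\le0$ by (1), taking $y=\bar x$ in (6) gives $\langle x_k-\bar y_k,\bar y_k-\bar x\rangle\ge0$. By (3), this says

$$\|x_k-\bar y_k\|^2\le d(x_k)^2-d(\bar y_k)^2.\tag{9}$$

Next add (7) with $y=v_k$, (8) with $y=\bar x$, and the inequality $\gamma_k\langle F(\bar v_k),\bar v_k-\bar x\rangle\ge0$ supplied by (2). The result is

$$\langle z_k-\bar v_k,\bar v_k-v_k\rangle+\langle z_k-v_k,v_k-\bar x\rangle\ge\gamma_k\langle F(z_k)-F(\bar v_k),\bar v_k-v_k\rangle.$$

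By (3), twice the left side equals $d(z_k)^2-d(v_k)^2-\|z_k-\bar v_k\|^2-\|\bar v_k-v_k\|^2$. With $\sigma:=\gamma''L<1$ we have

$$\gamma_k\|F(z_k)-F(\bar v_k)\|\le\sigma\|z_k-\bar v_k\|,\tag{10}$$

so twice the right side is at least $-\sigma^2\|z_k-\bar v_k\|^2-\|\bar v_k-v_k\|^2$. Hence

$$(1-\sigma^2)\|z_k-\bar v_k\|^2\le d(z_k)^2-d(v_k)^2.\tag{11}$$

By (9) and (11), $a_k\ge0$ and $b_k\ge0$.

Now we follow the distance through one iteration. Since $d$ is convex and $d(y_k)\le d(x_k)-a_k+\varepsilon_k$,

$$d(v_k)=d(z_k)-b_k\le\beta_kd(x_k)+(1-\beta_k)d(y_k)-b_k\le d(x_k)-(1-\beta_k)(a_k+b_k)+\varepsilon_k.$$

Inserting this into $d(x_{k+1})\le\delta_kd(x_k)+(1-\delta_k)d(v_k)$ gives

$$d(x_{k+1})\le d(x_k)-\lambda_k(a_k+b_k)+\varepsilon_k,\tag{12}$$

and summation yields

$$d(x_m)+\sum_{j=k}^{m-1}\lambda_j(a_j+b_j)\le d(x_k)+\sum_{j=k}^\infty\varepsilon_j\quad\text{for all }m>k.\tag{13}$$

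For $k=0$, this shows that the iterates are bounded and that $\sum_j\lambda_j(a_j+b_j)<\infty$. In view of (5), there is an infinite set $K$ of indices along which $a_k+b_k\to0$ and $x_k$ tends to some $\tilde x\in C$.

Let $k\to\infty$ in $K$. The right side of (9) is at most $2d(x_k)a_k\to0$, so $\bar y_k$ tends to $\tilde x$, and hence so do $y_k$ and $z_k$. The right side of (11) is at most $2d(z_k)b_k\to0$, so $\bar v_k\to\tilde x$ as well. Pass to the upper limit in (6), using the boundedness of $\alpha_k$ and the upper semicontinuity of $f(\cdot,y)$. Pass also to the limit in (7) divided by $\gamma_k\ge\gamma'$. We obtain

$$f(\tilde x,y)\ge0\quad\text{and}\quad\langle F(\tilde x),y-\tilde x\rangle\ge0\quad\text{for all }y\in C,$$

that is, $\tilde x\in\mathcal S$.

Since $\bar x\in\mathcal S$ was arbitrary, we may use (13) with $\bar x=\tilde x$. Dropping the nonnegative gains, we get for every $k$

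$$\limsup_{m\to\infty}\|x_m-\tilde x\|\le\|x_k-\tilde x\|+\sum_{j=k}^\infty\varepsilon_j.$$

The right side tends to zero along $K$, and therefore $x_m\to\tilde x$. $\triangle$

The first remark below covers the adaptive variant in [14], and the second explains what the proof saves.

**Remark 2.1. (backtracking stepsizes).** The Lipschitz property and the bounds on $\gamma_k$ entered the proof only through three facts: $F$ is continuous on $C$, $\inf_k\gamma_k>0$, and (10) holds with a fixed $\sigma\in(0,1)$. Following [14, Remark 2.1], fix $\bar\gamma>0$ and $\sigma,\tau\in(0,1)$. Let $\gamma_k$ be the first of $\bar\gamma,\tau\bar\gamma,\tau^2\bar\gamma,\dots$ that satisfies (10), with $\bar v_k$ recomputed at each trial. If $F$ is $L$-Lipschitz on $C$, every trial value not exceeding $\sigma/L$ passes the test, so $\gamma_k\ge\min\{\bar\gamma,\tau\sigma/L\}$. Hence Theorem 2.1 remains true with this rule in place of its stepsize condition.

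**Remark 2.2. (comparison with earlier arguments).** The proof in [14] derives (12) without the term $\lambda_k(a_k+b_k)$, and must then recover the information that this term carries. It obtains the limit of $d(x_k)$ from [8] and shows in turn that the seven differences

$$x_k-v_k,\quad z_k-\bar v_k,\quad v_k-\bar v_k,\quad z_k-v_k,\quad z_k-x_k,\quad x_k-y_k,\quad x_k-\bar y_k$$

tend to zero. Schu's lemma is used for the first and the sixth, and it needs $\delta_k$ and $\beta_k$ to stay away from both $0$ and $1$. Keeping the gains removes both cited lemmas and this chain of limits. It also admits the unaveraged method $\beta_k=\delta_k=0$.

The standard alternative is to sum *squared* distances, as in [6, Proposition 3.4]. Squaring multiplies the errors by the distances, so that argument uses two recursions: one to prove boundedness, and a second to sum the residuals. Here (12) serves both purposes. Moreover, the theorems of [6] concern averaged operators, and the proximal step need not be one (Example 2.2). An approach through the operator calculus of [3] would still need the one-step estimates and the passage to the limit in (6) and (7) to verify its hypotheses, as well as a treatment of the errors.

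### 2.1 Examples

The first example shows that (5) cannot be weakened. The second shows that the assumptions of Theorem 2.1 allow a discontinuous proximal step.

**Example 2.1.** Let $C=\mathbb{R}$, $F=0$, and $f(x,y)=x(y-x)$. Since $f(x,y)+f(y,x)=-(x-y)^2$, the bifunction is pseudomonotone, and $\mathcal S=\{0\}$. Problem (6) has the unique solution $\bar y_k=\alpha_kx_k/(1+\alpha_k)$. With $x_0=1$ and $y_k=\bar y_k$ we get

$$x_m=\prod_{k=0}^{m-1}\Big(1-\frac{\lambda_k}{1+\alpha_k}\Big).$$

All factors are positive, so the product has a positive limit whenever $\sum_k\lambda_k<\infty$. Thus the conclusion of Theorem 2.1 fails on this problem for *every* choice of $\beta_k,\delta_k\in[0,1]$ that violates (5).

**Example 2.2.** Let $C=[0,2]$, $F=0$, $\alpha_k=1$, and $f(x,y)=\max\{1-x,\tfrac12\}(y-x)$. This bifunction is continuous and has the sign of $y-x$, so it is pseudomonotone and $\mathcal S=\{0\}$. Problem (6) reads

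$$\big(\max\{1,\bar y_k+\tfrac12\}-x_k\big)(y-\bar y_k)\ge0\quad\text{for all }y\in[0,2].$$

Its solution set is $\{0\}$ if $x_k<1$, the interval $[0,\tfrac12]$ if $x_k=1$, and $\{x_k-\tfrac12\}$ if $x_k>1$. No selection $x_k\mapsto\bar y_k$ is continuous, and so none is nonexpansive or averaged.

## 3 Convergence of the Hybrid PPM for Two EPs

Let $g\colon C\times C\to\mathbb{R}$ be a second bifunction vanishing on the diagonal, and let $\mathcal S(\mathrm{EP}_f)$ and $\mathcal S(\mathrm{EP}_g)$ be the solution sets of the two EPs. The second method of [14] uses another inexact proximal step in place of the extragradient step. We again allow all averaging parameters satisfying (5).

**Algorithm 2**

1. **(Initialization).** Choose $x_0,\alpha_k,\beta_k,\delta_k,\varepsilon_k$ as in Algorithm 1, a bounded sequence of numbers $\rho_k>0$, and summable tolerances $\zeta_k\ge0$. Start with $k=0$.

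2. **(Termination).** Stop when $x_k$ solves both EPs.

3. **(Proximal Step for $f$).** Obtain $\bar y_k,y_k,z_k$ as in Step 3 of Algorithm 1.

4. **(Proximal Step for $g$).** Let $\bar u_k\in C$ be any solution of
$$g(\bar u_k,y)+\rho_k\langle z_k-\bar u_k,\bar u_k-y\rangle\ge0\quad\text{for all }y\in C,\tag{14}$$
and take $u_k\in C$ within distance $\zeta_k$ of $\bar u_k$.

5. **(Update).** Put $x_{k+1}:=\delta_kx_k+(1-\delta_k)u_k$, increase $k$ by one, and return to Step 2.

The following statement contains [14, Theorem 3.1].

**Theorem 3.1. (convergence to a common solution of two EPs).** *Let $f$ and $g$ be pseudomonotone on $C\times C$, with $f(\cdot,y)$ and $g(\cdot,y)$ upper semicontinuous on $C$ for every $y\in C$. If $\mathcal S:=\mathcal S(\mathrm{EP}_f)\cap\mathcal S(\mathrm{EP}_g)$ is nonempty and (6) and (14) are solvable at every iteration, then the iterates $x_k$ of Algorithm 2 converge to a point of $\mathcal S$.*

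**Proof.** Suppose that the algorithm does not stop. Fix $\bar x\in\mathcal S$, define $d$ and $a_k$ as before, and put $b_k:=d(z_k)-d(\bar u_k)$. Estimate (9) is unchanged, and its derivation applied to (14) gives

$$\|z_k-\bar u_k\|^2\le d(z_k)^2-d(\bar u_k)^2.\tag{15}$$

Thus $a_k,b_k\ge0$, and

$$d(u_k)\le d(z_k)-b_k+\zeta_k\le d(x_k)-(1-\beta_k)(a_k+b_k)+\varepsilon_k+\zeta_k.$$

Consequently (12) and (13) hold with the tolerances $\varepsilon_k+\zeta_k$ in place of $\varepsilon_k$.

By (5), there is again a subsequence along which $a_k+b_k\to0$ and $x_k\to\tilde x\in C$. Along it, (9) gives $\bar y_k\to\tilde x$ and $z_k\to\tilde x$, and then (15) gives $\bar u_k\to\tilde x$. Taking upper limits in (6) and (14) shows that $\tilde x\in\mathcal S$. Finally, (13) with $\bar x=\tilde x$ yields

$$\limsup_{m\to\infty}\|x_m-\tilde x\|\le\|x_k-\tilde x\|+\sum_{j=k}^\infty(\varepsilon_j+\zeta_j),$$

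and the right side tends to zero along the subsequence. $\triangle$

Example 2.1 with $g=0$ and $u_k=\bar u_k=z_k$ shows that (5) cannot be weakened in this theorem either.
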